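\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{The four possible risk rates of M estimates in separable nonlinear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $y_i=\beta'h(x_i,\alpha)+e_i$, $i=1,\dots,n$, be a separable regression
model with one predictor and any number of parameters, where $h$ is rational,
piecewise algebraic or, more generally, globally subanalytic. No compactness,
boundedness or identifiability is assumed. We prove that the minimax risk for
the vector of means, under the least favorable design, is of exact order $1$,
$\log\log\log n$, $\log\log n$ or $\log n$. All four orders occur; that of the
Michaelis-Menten model is $\log\log n$. The least squares estimate attains the
minimax order for normal errors. If $h$ is continuous in $\alpha$, so do general
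M estimates, with no moment conditions when their loss is bounded. For several
predictors, and for models involving exponentials, we give the order of the
risk in combinatorial terms and show that it never lies strictly between
$\log\log n$ and $\log n$.

Key words and phrases: Nonlinear regression, separable models, noncompact
parameter space, minimax risk, robust estimation, subanalytic functions.
\end{abstract}

\section{Introduction}

Consider observations
\[
y_i=g(x_i,\theta_0)+e_i,\qquad i=1,\dots,n,
\]
with fixed design points $x_i\in X\subset R^q$ and i.i.d. errors $e_i$. The
model is \emph{separable} if $\theta=(\alpha,\beta)$ ranges in
$\Theta=A\times B\subset R^{p_1}\times R^{p_2}$ and
\begin{equation}
g(x,\theta)=\beta'h(x,\alpha).\label{sep}
\end{equation}
Two examples with $q=1$ are the Michaelis-Menten curve
\begin{equation}
g=\frac{\beta x}{x+\alpha},\qquad x\geq0,\ \alpha>0,\ \beta\geq0,\label{mm}
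\end{equation}
and the Lorentzian peak
\begin{equation}
g=\frac{\beta}{1+(x-\alpha)^2},\qquad x,\alpha,\beta\in R.\label{peak}
\end{equation}
Others are rational functions of given degree, splines with free knots and sums
of exponentials. Their natural parameter spaces are not compact.

Since a minimum over $\Theta$ need not be attained, we call \emph{M estimate}
any measurable $\hat\theta$ that minimizes
$\sum_i\rho(y_i-g(x_i,\theta))$ to within $1$. The error scale is taken as
known. The least squares estimate (LSE) corresponds to $\rho(u)=u^2$. Writing
$f_\theta=g(\cdot,\theta)-g(\cdot,\theta_0)$, we measure the error of a fit by
\[
D(\theta)=\sum_{i=1}^nf_\theta(x_i)^2\qquad\text{or}\qquad
D^*(\theta)=\sum_{i=1}^n\min\{f_\theta(x_i)^2,1\}.
\]
The second loss suits heavy-tailed errors. In a linear model with errors of
unit variance the LSE has $\E D(\hat\theta)\leq p_2$, whatever the design and
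the true parameter. We ask what replaces this bound in model (\ref{sep}).

Jennrich (1969) and Wu (1981) developed the asymptotic theory of the LSE for
compact $\Theta$. Richardson and Bhattacharyya (1986) traded compactness for the
boundedness of $g$. Fasano and Maronna (2012) pointed out that both
requirements rule out the usual separable models, and studied the consistency
of M estimates when $B$ is a cone, $h$ is bounded in $\alpha$ and the predictors
are i.i.d. These works do not say how much accuracy is lost along with
compactness.

Entropy methods (van de Geer, 2000) bound the risk by a multiple of $\log n$ for
all the models above. Smaller unbounded orders have been found in particular
models. For equispaced designs, Gao et al. (2020) obtained $\log\log n$ for
monotone step functions, and Shen et al. (2022) showed that free-knot splines
pass from $\log\log n$ to $\log n$ as the number of knots grows. The same two
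orders appear in the study of likelihood ratios in unidentifiable models
(Hartigan, 1985; Fukumizu, 2003). These results leave open which other orders
are possible.

In this article we give the complete list for subanalytic models with one
predictor. Under the least favorable design the risk is of order $1$,
$\log\log\log n$, $\log\log n$ or $\log n$. The order depends only on the model:
it is the same for the LSE and, when $h$ is continuous in $\alpha$, for robust
estimates, and no other estimate improves it. For $q>1$ our classification is
partial; the remark at the end says what is missing.

\section{The assumptions}

We call a set \emph{subanalytic} if it is globally subanalytic, that is, if it
can be defined by a first-order formula from real polynomials and restrictions
of analytic functions to compact boxes. This includes all semialgebraic sets,
bounded or not. We call sets \emph{tame} if they are definable in a fixed
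o-minimal structure on the real field; this allows, for instance, unrestricted
use of $\exp$ and $\log$. A function has either property if its graph does. See
van den Dries and Miller (1996).

Besides cell decomposition, we use three facts on the fibers of a tame set.
Fibers contained in $R$ are unions of a bounded number of points and intervals.
The fibers form a Vapnik-\v{C}ervonenkis (VC) class (Laskowski, 1992). The
number of connected components of an intersection of $M$ fibers is bounded by a
polynomial in $M$ (Basu, 2010).

Throughout, $\rho(u)$ is a nondecreasing function of $|u|$ with $\rho(0)=0$. The
letters $K$ and $c$ denote positive constants that may change between
occurrences. They may depend on the model, on $\rho$ and on the law of the error
$e$, but not on $n$, the design or $\theta_0$. The assumptions are:

\begin{description}
\item[A] $B$ is invariant under multiplication by positive scalars, and $g$ is
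not identically zero.

\item[B] $X$, $A$, $B$ and $h$ are tame.

\item[C] $q=1$, and $X$, $A$, $B$ and $h$ are subanalytic.

\item[D] $h(x,\cdot)$ is continuous for each $x$.

\item[E] $|\rho(u)-\rho(v)|\leq K(1+\rho(u))|u-v|$ for $|u-v|\leq1$;
$\E\exp(c\rho(e))<\infty$; and
$\E\rho(e-t)-\E\rho(e)\geq c\min(t^2,1)$ for all $t$.

\item[F] For $|t|\leq1$, the Kullback-Leibler divergence of the law of $e+t$
from that of $e$ is at most $Kt^2$.
\end{description}

Some comments are in order.

Separability is used only through (A), which lets us rescale the regression
functions.

Assumption (B) covers the exponential and logistic models. The stronger (C)
covers (\ref{mm}), (\ref{peak}), rational functions and splines, including
discontinuous ones.

Assumptions (D), (E) and (F) are not needed for the LSE with normal errors. The
first part of (E) holds for the square, absolute value, Huber and bisquare
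functions. The second is automatic for bounded $\rho$. The third holds if
$\E\rho(e-t)$ has a unique minimum at $0$ and a positive second derivative
there. Assumption (F) serves only for lower bounds, and holds for normal and
Student errors. Thus the bisquare estimate with Cauchy errors is included.

\section{The results}

For either loss, the \emph{maximum risk} of an estimate is the supremum of its
expected loss over all designs of size $n$ and all $\theta_0\in\Theta$. The
\emph{minimax risk} is
\[
\sup_{x_1,\dots,x_n}\ \inf\ \sup_{\theta_0\in\Theta}\E(\text{loss}),
\]
where the infimum is over all estimates of the vector
$(g(x_i,\theta_0))_{i\leq n}$. A quantity is \emph{of order} $r_n$ if it lies
between $cr_n$ and $Kr_n$ for all large $n$. The main result is the following.

\begin{theorem}\label{main}
Assume model (\ref{sep}) with A and C. Then for exactly one of the sequences
\[
r_n=1,\qquad r_n=\log\log\log n,\qquad r_n=\log\log n,\qquad r_n=\log n
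\]
the following hold.

(i) For standard normal errors and the loss $D$, the minimax risk and the
maximum risk of the LSE are of order $r_n$.

(ii) Under D-E-F and for the loss $D^*$, the minimax risk and the maximum risk
of the M estimate are of order $r_n$.

Each of the four sequences occurs. Model (\ref{mm}) has $r_n=\log\log n$ and
model (\ref{peak}) has $r_n=\log n$.
\end{theorem}

By conditioning, the upper bounds also hold for random predictors independent
of the errors. By Markov's inequality, in case (ii) $\hat\theta$ is consistent
whenever $\inf_{\|\theta-\theta_0\|\geq\delta}D^*(\theta)/r_n\to\infty$ for all
$\delta>0$.

The proof goes through a combinatorial description of the risk. An
\emph{$N$-star} consists of $\theta_0\in\Theta$ and pairs
$(x_i,\theta_i)\in X\times\Theta$, $i=1,\dots,N$, such that, with
$f_j=f_{\theta_j}$,
\begin{equation}
a_i:=|f_i(x_i)|>0,\qquad|f_j(x_i)|\leq a_i/N\quad(j\neq i).\label{star}
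\end{equation}
The $a_i$ are its \emph{heights}, and $\log(\max a_i/\min a_i)$ is its
\emph{width}. The points $x_i$ are necessarily distinct, and any part of a star
is a star. Let $\omega(N)$ be the infimum of the widths of $N$-stars, with
$\omega(N)=\infty$ if there are none. Let $s(n)$ be the largest $N\leq n$ for
which there is an $N$-star of width at most $\log n$.

\begin{theorem}\label{general}
Assume model (\ref{sep}) with A and B, and any $q$. Then (i) and (ii) hold with
$r_n=\log(1+s(n))$. This sequence is either of order $\log n$ or
$O(\log\log n)$.
\end{theorem}

The quantity $s(n)$ is a real-valued, multiscale version of the star number of
Hanneke and Yang (2015). Lemmas \ref{env} and \ref{max} adapt the method of
localized envelopes (see Gin\'e and Koltchinskii, 2006). The main step is Lemma
\ref{key}, which shows that under (C) the function $\omega$ can grow in only a
few ways.

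Fix a design, $\theta_0$ and $\kappa\in[1,\infty]$. Let $T\subset R^n$ be the
set of vectors $(f_\theta(x_i))_{i\leq n}$, $\theta\in\Theta$, with coordinates
clipped to $[-\kappa,\kappa]$. For $r>0$ let $T_r=\{t\in T:\|t\|^2\leq r\}$, and
let $F$ be the vector with coordinates $F_i=\sup_{t\in T_r}|t_i|$.

\begin{lemma}\label{env}
Assume B, and also D if $\kappa<\infty$. Then $\|F\|^2\leq Sr$ for all $r$,
where $S=(1+s(n))^K\geq2$.
\end{lemma}

\textbf{Proof of Lemma \ref{env}:} For each $i$ with $F_i^2>r/n$ choose
$\theta_i$ whose vector $t^i\in T_r$ has $a_i=|t^i_i|$ with
$a_i^2>\max(r/n,F_i^2/2)$. With $W=\sum a_i^2$ we have $\|F\|^2\leq r+2W$. Draw
$N\geq2$ of these indices independently, with probabilities $a_i^2/W$. For two
draws $i,j$, the event $|t_i^j|>a_i/N$ has probability at most $N^2r/W$. Hence
if $W>N^4r$ there are $N$ distinct indices with
\begin{equation}
|f_i(x_i)|\geq a_i,\qquad|f_j(x_i)|\leq a_i/N\quad(j\neq i),\label{weak}
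\end{equation}
and $\max a_i/\min a_i\leq\sqrt n$. If $\kappa=\infty$ the first inequality is
an equality, so $N\leq s(n)$. Thus $W\leq(1+s(n))^4r$.

If $\kappa<\infty$, it suffices to turn (\ref{weak}), with $N$ a fixed large
power of $M=1+s(n)$, into an $M$-star whose heights are among the $a_i$. This
contradicts the definition of $s(n)$, and so $W\leq N^4r$. For a set $J$ of
$M-1$ indices, the set
\[
\Theta_J=\{\theta:|f_\theta(x_i)|\leq a_i/N\text{ for all }i\in J\}
\]
contains all $\theta_k$ with $k\notin J$ and has at most $M^K$ components. So at
most $M^K$ of these $\theta_k$ are alone in their components. If
$M^{K+1}<N-M+1$, a uniformly chosen set $I$ of $M$ indices has, with positive
probability, the following property: each $\theta_j$, $j\in I$, shares its
component of $\Theta_{I\setminus\{j\}}$ with some $\theta_k$, $k\notin I$. Since
$|f_k(x_j)|<a_j\leq|f_j(x_j)|$, by (D) this component contains a $\theta$ with
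$|f_\theta(x_j)|=a_j$. These parameters form the required star.
$\blacksquare$

\begin{lemma}\label{max}
In the setting of Lemma \ref{env}, let $z(e,t)$, $|t|\leq\kappa$, have mean zero
and be Lipschitz in $t$ with constant $L(e)$, where $\E L(e)^4<\infty$. Suppose
that $\E\exp(\eta z(e,t))\leq\exp(K\eta^2t^2)$ for $0<\eta\leq\eta_0$ and all
such $t$. Put $Z(t)=\sum_iz(e_i,t_i)$. Then for each $\gamma>0$,
\[
\E\sup_{t\in T}\left(Z(t)-\gamma\|t\|^2\right)\leq K_\gamma\log S.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{max}:} The set $T_r$ is a VC-subgraph class of
bounded index with envelope $F$. Hence, in every weighted Euclidean seminorm, it
has a $\delta\|F\|$-net with at most $(K/\delta)^K$ points for $\delta\leq1$
(van der Vaart and Wellner, 1996, Theorem 2.6.7). For $r\geq1$ take such a net
for the unweighted norm, with $\delta=S^{-2}r^{-6}$, and let $\pi t$ be its point
nearest to $t$. Write $L=(L(e_i))_{i\leq n}$ and multiply vectors
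coordinatewise. By the Cauchy-Schwarz inequality,
\[
\|L(t-\pi t)\|^2\leq\sigma^2:=2\delta\|F\|\,\|L^2F\|.
\]
Given the errors, the symmetrized version of $Z$ is sub-Gaussian for the
distance $\|L(t-t')\|$, whose entropy at radius $u$ is at most $K\|LF\|/u$.
Symmetrization and Dudley's bound (ibid., Lemma 2.3.6 and Corollary 2.2.8) give
\[
\E\sup_{T_r}|Z(t)-Z(\pi t)|\leq K\,\E(\sigma\|LF\|)^{1/2}
\leq K\delta^{1/4}\|F\|\leq K/r.
\]
On the net we use the exponential moment, with a small $\eta$. With constants
depending on $\gamma$, this yields
\[
\E\Big(\sup_{T_r}Z-\gamma r/2\Big)_+\leq K/r+K(Sr)^Ke^{-cr}.
\]
The expectation in the statement is at most $\gamma r_0/2$ plus the sum of these
terms over $r=2^kr_0$, $k\geq0$. Take $r_0$ to be a large multiple of $\log S$.
$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{general}:} We begin with the upper bounds. Let
$\hat t\in T$ correspond to $\hat\theta$. For (i) take $\kappa=\infty$ and
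$z(e,t)=2et$. Then $\|\hat t\|^2\leq Z(\hat t)+1$, and Lemma \ref{max} with
$\gamma=1/2$ gives $\E\|\hat t\|^2\leq K\log S$.

For (ii) put
\[
m(e,t)=\rho(e-t)-\rho(e)-(t/\kappa)^2\rho(e)1\{|e|>\kappa\},\qquad|t|\leq\kappa.
\]
If $t$ is the clipped value of $u$, then $\rho(e-u)-\rho(e)\geq m(e,t)$. Indeed,
let $u>\kappa$. If $e\leq\kappa$ then $\rho(e-u)\geq\rho(e-\kappa)$, and if
$e>\kappa$ then $m(e,\kappa)\leq-\rho(e)$. The case $u<-\kappa$ is symmetric. By
(E) we can fix $\kappa$ so large that $\E m(e,t)\geq ct^2$. Also by (E), the
function $z=\E m-m$ vanishes at $t=0$ and has Lipschitz constant
$K(1+\rho(e))$, which has an exponential moment. So Lemma \ref{max} applies.
Since $c\|\hat t\|^2\leq Z(\hat t)+1$ and $D^*(\hat\theta)\leq\|\hat t\|^2$, the
bound follows.

It suffices to prove the lower bound for $D^*$, which is the square of a
distance between mean vectors. Suppose that $s(n)$ exceeds a large constant.
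Splitting the range of the log-heights into four parts, we get an $N$-star of
width at most $\frac14\log n$ with
$N=\min(\lceil s(n)/4\rceil,\lfloor n^{1/4}\rfloor)$, so that
$\log N\geq c\log s(n)$. Let $\pi_i$ be probabilities proportional to
$a_i^{-2}$; then $n\pi_i\geq N$. Take $n\pi_i$ observations at $x_i$, rounding
up or down so that the total is $n$. By (A) we may rescale the star so that
$n\pi_ia_i^2=\tau:=c\log N$, and then $a_i\leq1$. The mean vectors of
$\theta_1,\dots,\theta_N$ are at mutual squared distances at least $\tau/8$,
while $D(\theta_j)\leq4\tau$. For small $c$, (F) and Fano's inequality bound the
minimax risk below by a multiple of $\tau$. If $s(n)$ is below that constant, put
all observations at a point where some $g(\cdot,\theta)$ is nonzero. The mean
there ranges over a half-line, and comparing two values at distance $n^{-1/2}$
gives a constant lower bound.

Finally, if $\omega\equiv0$ then $s(n)=n$. If $\omega(N_0)>0$, sorting a star by
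height and cutting it into groups of size $N_0$ shows that
\begin{equation}
\omega(N)\geq\lfloor N/N_0\rfloor\,\omega(N_0)\qquad(N\geq N_0),\label{linear}
\end{equation}
and so $s(n)=O(\log n)$. $\blacksquare$

\medskip
From now on we assume (C), and extend $g$ by zero to $x\notin X$, which creates
no new stars. We use the preparation theorem (Lion and Rolin, 1997; van den
Dries and Speissegger, 2002):

\begin{quote}
Let $\phi_1,\dots,\phi_l$ be subanalytic functions of $(p,x)\in R^k\times R$.
Then $R^{k+1}$ is a finite union of subanalytic sets, on each of which
\begin{equation}
\phi_i(p,x)=b_i(p)\,|x-\xi(p)|^{\lambda_i}u_i(p,x),\qquad x\neq\xi(p),\label{prep}
\end{equation}
with $b_i$ and $\xi$ subanalytic, $\lambda_i$ rational and $1/2\leq u_i\leq2$.
\end{quote}

Call an interval $J$ of positive length \emph{far} from a set $E$ if
$\mathrm{dist}(J,E)\geq|J|$.

\begin{lemma}\label{mono}
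Let $\phi(p,x)$ be subanalytic. There are $K$, $d$ and a finite set $\Lambda$ of
rationals such that for each $p$ there is a set $E$ of at most $d$ real numbers
with the following properties.

(a) If no point of $E$ has its distance to $x$ in $[r/2,2\bar r]$, then for each
choice of sign there are $b\geq0$ and $\lambda\in\Lambda$ with
\[
bt^\lambda/K\leq|\phi(p,x\pm t)|\leq bt^\lambda\qquad(0<r\leq t\leq\bar r).
\]

(b) If $J$ is far from $E$, then
$\sup_J|\phi(p,\cdot)|\leq K\inf_J|\phi(p,\cdot)|$.
\end{lemma}

\textbf{Proof of Lemma \ref{mono}:} Let $E$ consist of the centers $\xi(p)$ and
the boundary points of the fibers of the sets in the preparation theorem. On an
interval that misses $E$, a single formula (\ref{prep}) holds. In (a),
$|x\pm t-\xi|$ is within a factor $2$ of $t$ if $|x-\xi|<r/2$, and of $|x-\xi|$
if $|x-\xi|>2\bar r$. In (b), the distance to $\xi$ varies on $J$ by a factor of
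at most $2$. $\blacksquare$

\medskip
On a logarithmic scale, subanalytic sets resemble unions of polyhedra; for
limit sets this is due to Alessandrini (2013). We need a version with bounded
error that is uniform in parameters. Subscripts denote fibers, and logarithms
are taken coordinatewise.

\begin{lemma}\label{trop}
Let $Y\subset R^k\times(0,\infty)^m$ be subanalytic. There are $K$ and $d$ such
that:

(a) There are finitely many rational polyhedral cones $P\subset R^l\times R^m$
with two properties. Each $\log Y_p$ is covered by the $K$-neighborhoods of
fibers $P_v$, one for each cone. Each nonempty fiber $P_v$ lies in the
$K$-neighborhood of some $\log Y_p$.

(b) Write $p=(p',x)$ with $x$ real. For each $p'$ there is a set $E$ of at most
$d$ points such that, if $x,x'$ lie in an interval far from $E$, then each point
of $Y_{p',x}$ is coordinatewise within a factor $K$ of a point of $Y_{p',x'}$.
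\end{lemma}

\textbf{Proof of Lemma \ref{trop}:} Call two families of sets \emph{close} if
corresponding members are both empty or at uniformly bounded Hausdorff distance.
By Hoffman (1952), for a fixed matrix $G$, two nonempty polyhedra
$\{Gz\leq v\}$ and $\{Gz\leq v'\}$ are at Hausdorff distance at most
$K\|v-v'\|$.

We claim that there are finitely many triples $(C,G,b)$, with $C\subset R^k$ and
$b:C\to(0,\infty)^l$ subanalytic and $G$ a rational matrix, such that the
polyhedra
\[
\Pi(p)=\{z:Gz\leq\log b(p)\},\qquad p\in C,
\]
are nonempty, and $\log Y_p$ is close to the union of the $\Pi(p)$ over the
triples with $p\in C$.

This is trivial for $m=0$. For $m>0$ regard the first coordinate $y_1$ as a
parameter, and take a triple given by induction. Apply the preparation theorem,
in the variable $y_1$, to the function $y_1$ and to the coordinates of
$b(p,y_1)$. Decompose $C$ into cells on which (\ref{prep}) holds. On the fiber of
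a cell, $u=\log|y_1-\xi(p)|$ ranges over a point or an interval. After a
partition of the base, each end of this range is either always infinite or the
logarithm of a subanalytic function of $p$. Up to errors of at most $\log2$,
\[
\log y_1=\lambda_0u+\log b_0(p),\qquad\log b(p,y_1)=\lambda u+\log b_1(p),
\]
where $\lambda$ and $b_1$ are vectors. Consider the polyhedron of all
$(u,z_1,z')$ with $u$ in the closure of its range,
$z_1=\lambda_0u+\log b_0(p)$ and $Gz'\leq\lambda u+\log(2b_1(p))$. It is
nonempty. By Hoffman's bound its projection on $(z_1,z')$ is close to the union
of the sets $\{\log y_1\}\times\Pi(p,y_1)$ over the fiber. Fourier-Motzkin
elimination of $u$ puts the projection in the required form, because products of
rational powers of positive subanalytic functions are subanalytic. This proves
the claim.

For (b), apply Lemma \ref{mono}(b) to the coordinates of each $b$, extended by
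zero outside $C$, and use Hoffman's bound.

For (a), apply the claim with $k=0$ to each set $b(C)$. By Hoffman's bound,
$\log b(C)$ is close to a finite union of rational polyhedral cones $\Sigma$.
For each of them put $P=\{(v,z):v\in\Sigma,\ Gz\leq v\}$. The $v$ for which
$Gz\leq v$ is solvable form a closed cone that contains $\log b(C)$, and hence
contains $\Sigma$. So $P_v\neq\emptyset$ for $v\in\Sigma$, and $P_v$ is close to
$\Pi(p)$ when $v-\log b(p)$ is bounded. Both properties follow. $\blacksquare$

\medskip
The next lemma treats the linear analogue of stars. Fix a rational polyhedral
cone $P\subset R^l\times R^m$ and rational linear forms $\ell,U_k,V_k$
$(k=1,\dots,6)$ on $R^m$. Put $L_k(z,z')=U_k(z)+V_k(z')$. A \emph{chain} of
length $N$ consists of $v$ and $z_1,\dots,z_N\in P_v$ with
\[
L_k(z_i,z_j)\geq1\qquad\text{for all }k\text{ and all }i<j.
\]
Its width is $\max\ell(z_i)-\min\ell(z_i)$.

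\begin{lemma}\label{chain}
There is $K$, depending only on the cone and the forms, with the following
properties. Suppose that there is a chain of length $N$ and width $w$.

(a) There is a chain of length $N$ and width at most $K^N$.

(b) For each $M\geq2$, either there is a chain of length $M$ and width at most
$M^K$, or $N\leq K_M\log^6(2+w)$, where $K_M$ does not depend on $N$ or $w$.
\end{lemma}

\textbf{Proof of Lemma \ref{chain}:} A solvable system of linear inequalities
with integer coefficients has a solution whose nonzero coordinates are quotients
of subdeterminants of the augmented matrix (apply Cramer's rule to a minimal
face). The system defining a chain has $O(N)$ unknowns and, after clearing
denominators, rows of bounded norm. So Hadamard's inequality gives (a).

For $I\subset\{1,\dots,6\}$ consider the following system, whose unknowns are
$v'$ and an arithmetic progression $y_1,\dots,y_M$ in $R^m$:
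\begin{equation}
y_i\in P_{v'},\qquad L_k(y_i,y_j)\geq1\quad(k\in I,\ i<j).\label{ap}
\end{equation}
It has $l+2m$ unknowns and coefficients of size $O(M)$. So there is $H=M^K$ such
that, whenever (\ref{ap}) is solvable, it has a \emph{small} solution: one with
$|\ell(y_i)|\leq H$ and $|L_k(y_i,y_j)|\leq H$ for all six $k$.

Put $W=(H+1)(1+w)$ and $\delta_k(z)=1-L_k(z,z)$. Classify the elements of the
given chain by recording, for each $k$, whether $\delta_k\leq1/2$, or
$\delta_k>W$, or else which dyadic interval $(\Delta,2\Delta]$ contains
$\delta_k$. There are at most $(4+\log_2W)^6$ classes. Unless the second
alternative of (b) holds, some class contains a subchain, which we relabel
$z_0,\dots,z_{2M}$. Let $I$ be the set of $k$ with $\delta_k\leq W$ on this class.

We check that (\ref{ap}) is solvable. Let $y_i=z_0+(i/M)(z_{2M}-z_0)\in P_v$, and
let $i<j$. The pair $(y_i,y_j)$ is a convex combination of $(z_0,z_0)$,
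$(z_0,z_{2M})$ and $(z_{2M},z_{2M})$. So $L_k(y_i,y_j)\geq1/2$ if
$\delta_k\leq1/2$ on the class. If $\delta_k\in(\Delta,2\Delta]$ on the class,
then $V_k(z_{t+1}-z_t)\geq\delta_k(z_t)>\Delta$ for each $t$. Hence
$V_k(y_j-y_i)\geq2\Delta$, and
\[
L_k(y_i,y_j)=1-\delta_k(y_i)+V_k(y_j-y_i)\geq1.
\]
Thus $2v$ and the $2y_i$ solve (\ref{ap}).

Let now $v',y_1',\dots,y_M'$ be a small solution. For $k\notin I$ and $i<j$,
\[
L_k(z_{2i},z_{2j})=L_k(z_{2i},z_{2i+1})+L_k(z_{2i+1},z_{2j})
-L_k(z_{2i+1},z_{2i+1})>W.
\]
Therefore $v'+v/(1+w)$ and the points $y_i'+z_{2i}/(1+w)$ form a chain of length
$M$, whose width is at most $2H+1$. $\blacksquare$

\medskip
Chains will describe the stars whose points are \emph{lacunary}, that is, of the
form $x_*+\sigma t_j$ with $\sigma=\pm1$ and $t_{j+1}\geq2t_j>0$. The opposite
configuration is a tree. For an integer $\Gamma\geq2$, a \emph{$\Gamma$-tree} of
depth $0$ is a point of $R$. One of depth $k$ is the union of a left and a right
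$\Gamma$-tree of depth $k-1$, separated by a positive \emph{gap} that is at
least $\Gamma$ times the diameter of each. Alternatives like (b) below appear in
Bateman (2009), and lacunary subsequences are applied to semialgebraic relations
by Bukh and Matou\v{s}ek (2014).

\begin{lemma}\label{comb}
(a) Assign a position in $\{1,\dots,d+1\}$ to each word of length $d+1$ on $m$
letters. Then for some $k$ there are at least $m/(d+1)$ words that are assigned
$k$, agree before position $k$, and have distinct $k$-th letters.

(b) Any set of $(5\Gamma m)^k$ real numbers contains $m$ lacunary points or a
$\Gamma$-tree of depth $k$.
\end{lemma}

\textbf{Proof of Lemma \ref{comb}:} (a) Some $k$ is assigned to a fraction at
least $1/(d+1)$ of all words, hence of the words with some prefix of length
$k-1$. Each $k$-th letter accounts for a fraction $1/m$ of the words with that
prefix.

(b) Cut the set into $5\Gamma m$ consecutive blocks of equal size. By induction
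we may assume that each contains a tree of depth $k-1$. Take a block of least
diameter $\delta$. On one of its sides there are more than $\Gamma m$ blocks, at
distances $t_1<t_2<\cdots$ from it, and $t_i\geq\Gamma\delta$ for $i>\Gamma$. If
for some $i>\Gamma$ the $i$-th of them has diameter at most $t_i/\Gamma$, we
obtain a tree of depth $k$. Otherwise $t_{i+1}\geq(1+1/\Gamma)t_i$ for
$i>\Gamma$, and the nearest points of blocks
$\Gamma+1,2\Gamma+1,\dots,m\Gamma+1$ are lacunary. $\blacksquare$

\begin{lemma}\label{key}
Assume C. There is $K$ such that:

(a) If $\omega(N)<\infty$ for all $N$, then $\omega(N)\leq K^N$ for all $N$.

(b) If $\omega(M)>M^K$ for some $M\geq2$, then $\omega(N)\geq\exp(N^c)$ for some
$c>0$ and all large $N$.
\end{lemma}

\textbf{Proof of Lemma \ref{key}:} Apply Lemma \ref{mono} to $f_\theta(x)$, with
parameter $(\theta_0,\theta)$. In an $N$-star, let $E_j$ be the resulting
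exceptional set of $f_j$. When passing to parts of the star we keep using
(\ref{star}) with the original $N$, which is assumed large. We study lacunary
points and trees separately.

\textbf{Case I: lacunary points.} Fix $\lambda,\mu\in\Lambda$. For
$p=(\theta_0,x_*,\sigma)$ put $\phi_\theta(t)=|f_\theta(x_*+\sigma t)|$. Let
$Y_p$ be the set of $(t,a,b,r,\bar r,b',r',\bar r')\in(0,\infty)^8$ such that
some $\theta$ satisfies
\[
\phi_\theta(t)=a,\qquad\phi_\theta(u)\leq bu^\lambda\text{ on }[r,\bar r],\qquad
\phi_\theta(u)\leq b'u^\mu\text{ on }[r',\bar r'].
\]
The set $Y$ is subanalytic. A sequence of $M$ elements of $Y_p$ yields an
$M$-star with heights $a_i$ provided that, for $i<j$, the six ratios
\begin{equation}
\frac{t_i}{r_j},\quad\frac{\bar r_j}{t_i},\quad\frac{a_i}{b_jt_i^\lambda},\qquad
\frac{t_j}{r_i'},\quad\frac{\bar r_i'}{t_j},\quad\frac{a_j}{b_i't_j^\mu}
\label{six}
\end{equation}
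are at least $M$. In logarithmic coordinates, the logarithms of these ratios are
forms $L_1,\dots,L_6$ as in Lemma \ref{chain}. Let $\ell$ be the coordinate
$\log a$. Letting $\lambda,\mu$ and the cone $P$ of Lemma \ref{trop}(a) vary, we
obtain finitely many kinds of chains.

Multiply a chain of length $M$ and width $w$ by $K+\log M$, with $K$ large, and
approximate its elements by points of a single $\log Y_p$. The ratios
(\ref{six}) are then at least $M$. Hence the existence of such a chain implies
\begin{equation}
\omega(M)\leq(K+\log M)w+K.\label{back}
\end{equation}

Conversely, we show that $m$ lacunary points in a star of width $w$, with $m$
large, yield a chain of length at least $cm^{1/(d+1)}$ and width at most $w+K$.
Let $\chi$ be a large constant. Discarding all but a fixed fraction of the
points, assume that $t_{j+1}>4\chi^2t_j$, and that the points are indexed in
lexicographic order by all words of length $d+1$ on some alphabet. The words that
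first differ from $j$ at position $k$ form a run of consecutive words on each
side of $j$. To a nonempty run with extreme values $t'\leq t''$ attach the
interval $[t'/(2\chi),2\chi t'']$. For given $j$ these intervals are disjoint. So
there is a position whose intervals contain no distance from $x_*$ to a point of
$E_j$; assign it to $j$.

Select words by Lemma \ref{comb}(a), and drop the first and the last. For each
remaining $j$, all the others lie in the two runs of its assigned position. Apply
Lemma \ref{mono}(a) on $[t'/\chi,\chi t'']$ for each of these runs, replacing a
zero coefficient by a sufficiently small positive one. This gives elements of
the sets $Y_p$. A fixed fraction of them share $(\lambda,\mu)$ and have
logarithms within $K$ of one fiber $P_v$. By (\ref{star}), their ratios
(\ref{six}) are at least $\min(\chi,N/K)$. For $\chi$ and $N$ large, the nearby
points of $P_v$ form the required chain.

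\textbf{Case II: trees.} We show that for each $M\geq2$ there are $\Gamma$ and $k$
with the following property. If $N$ is large enough, and an $N$-star contains a
$\Gamma$-tree of depth $k$ whose heights are monotone in $x$, then
$\omega(M)\leq KM\log M$, with $K$ independent of $M$. Reflecting $x$ if
necessary, assume that the heights are nondecreasing.

Given $\theta_0,Q,\gamma^-,\gamma^+$, say that there is a \emph{jump} at $x$, of
scale $\delta>0$ and height $a>0$, if some $\theta$ satisfies
\[
|f_\theta(x)|=a,\qquad|f_\theta(x\pm t)|\leq\gamma^\pm a
\quad(\delta\leq t\leq Q\delta).
\]
Lemma \ref{trop}(b) applies to the set of such $(\delta,a)$, with
$p'=(\theta_0,Q,\gamma^-,\gamma^+)$. Thus, inside an interval far from an
exceptional set, a jump can be moved to any point, changing its scale and height
by factors of at most $K$. Moreover, the heights of the jumps of a given scale
located in a given interval form at most $d$ intervals or points. These constants
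do not depend on $p'$. For the rest of Case II fix $K\geq2$ and $d$ valid here and
in Lemma \ref{mono}, with $\Lambda\subset[-K,K]$ and $|\Lambda|\leq d$. Put
$Q=K^2M$ and $G=K(3Q)^K$. We use two types of jumps, each with a number $H$:
\[
\begin{array}{llll}
\text{spikes:}&H=1,&\gamma^+=1/Q,&\gamma^-=1/Q;\\
\text{steps:}&H=QG,&\gamma^+=G,&\gamma^-=1/(QH^M).
\end{array}
\]
Let $E$ be the union of their two exceptional sets.

It suffices to find, in an interval $J$ far from $E$, jumps of one type with a
common scale $\delta\leq|J|/Q$ and heights $aH,aH^2,\dots,aH^M$. In particular, one
spike is enough. Indeed, move these jumps, in this order, to $M$ points of $J$
with spacing $K\delta$. Each of these points lies in the range controlled by
every other jump, and $K^2\gamma^+/H=K^2\gamma^-H^M=1/M$. So we obtain an $M$-star
of width at most $M\log H+2\log K=O(M\log M)$.

Take $\Gamma=13Q$, an integer $\nu$ with $2^\nu\geq d(d+1)^2$, and
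$k=\nu+(d+1)(\nu+2)$. Enlarge each of the $2^\nu$ subtrees below level $\nu$ to
its open neighborhood of radius $\Gamma/2$ times its diameter. These
neighborhoods are disjoint, so one of them misses $E$. From now on we work in
that subtree. The interval $J$ that starts at its left end and is $2Q$ times as
long as its diameter is far from $E$.

Group the levels of the subtree into $d+1$ blocks of $\nu+2$ consecutive levels.
Keep the leaves that turn right at the first and last levels of every block. They
correspond to the words of length $d+1$ on $2^\nu$ letters. For a leaf $j$ and a
block, let $\Delta$ and $\Delta'$ be the gaps met by $j$ at the first and last
levels of the block. The intervals $[\Delta'/2,6Q\Delta]$ of different blocks are
disjoint. So one of them contains no distance from $x_j$ to a point of $E_j$;
assign its block to $j$.

Lemma \ref{comb}(a) now selects $d(d+1)$ leaves that are assigned the same block
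and separate from one another at its inner levels. They share the gap $\Delta$,
and their mutual distances are less than $\Delta$. Because of the two right
turns, each selected $x_j$ has two points of the star to its left. One is at a
distance in $[\Delta,2\Delta]$. The other is at a distance $r_j\geq\Delta'$ that is
smaller than the distance from $x_j$ to any other selected leaf. At both points
$|f_j|\leq a_j/N$, since the heights are nondecreasing. Lemma \ref{mono}(a)
therefore gives, for $r_j\leq t\leq3Q\Delta$,
\begin{equation}
|f_j(x_j-t)|\leq Ga_j/N,\qquad
\psi_j(t)/K\leq|f_j(x_j+t)|\leq\psi_j(t),\label{sides}
\end{equation}
where $\psi_j(t)=b_jt^{\mu_j}$. Retain $d+1$ leaves with the same $\mu_j$.

If $\psi_j(t)\leq a_j/\sqrt N$ for some $j$ and some $t\in[r_j,\Delta]$, then for
large $N$ (\ref{sides}) shows a spike of scale $t$ at $x_j$, and we are done.
Otherwise, for retained leaves $x_i<x_j$ and $t=x_j-x_i$,
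\[
\psi_i(t)\leq K|f_i(x_j)|\leq Ka_j/N\leq K\psi_j(t)/\sqrt N.
\]
The exponents being equal, $\psi_i(\Delta)\leq K\psi_j(\Delta)/\sqrt N$ too. So the
$d+1$ numbers $a_j'=|f_j(x_j+\Delta)|$ have successive ratios at least
$\sqrt N/K^2$, which exceeds $H^M$ for large $N$. Also
$a_j'\geq a_j/(K\sqrt N)$. Hence for large $N$ (\ref{sides}) shows a step of scale
$2\Delta$ and height $a_j'$ at $x_j+\Delta\in J$. Two of the $a_j'$ lie in the same
interval of available heights, and this interval contains a progression
$aH,\dots,aH^M$. This completes Case II.

\textbf{Conclusion.} A tree of depth $k$ contains $k$ lacunary points, with its
leftmost point as $x_*$. So if stars of all sizes exist, Lemma \ref{comb}(b) and
Case I give chains of all lengths. Lemma \ref{chain}(a) and (\ref{back}) prove (a).

For (b), take $K$ so large that $\omega(M)>M^K$ contradicts both the conclusion of
Case II and, through (\ref{back}), the first alternative of Lemma \ref{chain}(b).
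Consider an $N$-star of width $w$, with $N$ large; constants may now depend on
$M$. By the Erd\H{o}s-Szekeres theorem, at least $\sqrt N$ of its points have
monotone heights. By Case II they contain no $\Gamma$-tree of depth $k$, so by
Lemma \ref{comb}(b) they contain $cN^{1/(2k)}$ lacunary points. Case I gives a
chain of length at least $N^c$ and width at most $w+K$. Then Lemma
\ref{chain}(b) gives $N^c\leq K_M\log^6(2+w+K)$, which proves (b).
$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{main}:} By (\ref{linear}) and Lemma \ref{key}, one
of the following rows holds for all large $N$ and $n$:
\[
\begin{array}{ll}
\omega(N)=\infty,&s(n)\leq K;\\
\exp(N^c)\leq\omega(N)\leq K^N,\qquad&c\log\log n\leq s(n)\leq(\log\log n)^K;\\
cN\leq\omega(N)\leq N^K,&(\log n)^c\leq s(n)\leq K\log n;\\
\omega(N)=0,&s(n)=n.
\end{array}
\]
Theorem \ref{general} turns these rows into the four orders. It remains to show
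that each occurs.

\textbf{Order $1$.} The matrix $(f_j(x_i)/a_i)$ of a star is strictly diagonally
dominant, so it has rank $N$. In a linear model this forces $N\leq p_2$.

\textbf{Order $\log n$.} In model (\ref{peak}), the values $\beta_0=0$,
$\beta_j=1$ and $x_j=\alpha_j=Nj$ give an $N$-star of width $0$.

\textbf{Order $\log\log n$.} In model (\ref{mm}) take $\beta_0=0$,
$x_j=\alpha_j=(2N)^{-2j}$ and $\beta_j=2\sqrt{x_j}$. Then $a_i=\sqrt{x_i}$ and
$f_j(x_i)/a_i=2\sqrt{x_ix_j}/(x_i+x_j)\leq1/N$ for $j\neq i$. So
$\omega(N)\leq N\log2N$.

We must show that $\omega\not\equiv0$. Suppose that there is a $100$-star
$x_1<x_2<\cdots$ of width at most $\log2$, so that $|f_j(x_i)|\leq a_j/50$ for
$i\neq j$. Write $h_j(x)=x/(x+\alpha_j)$. For some affine $l_j$,
\[
f_j(x)=h_0(x)\frac{l_j(x)}{x+\alpha_j}=h_j(x)\frac{l_j(x)}{x+\alpha_0}.
\]
As $l_j(x)/(x+\alpha_j)$ is monotone and $h_0$ is increasing, we need
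$h_0(x_j)\geq50h_0(x_{j-1})$ for $j=2,3,4$. Hence $x_3\leq\alpha_0$ and
$x_3\geq2x_2$. The latter gives $|l_1(x_1)|\leq2|l_1(x_2)|+|l_1(x_3)|$. By the
former, $h_1(x)/(x+\alpha_0)$ is at most twice as large at $x_1$ as at $x_2$ or
$x_3$. So $a_1\leq6a_1/50$, a contradiction.

\textbf{Order $\log\log\log n$.} Take $X=A=(0,1/6)$, $B=(0,\infty)$ and the
segmented model
\begin{equation}
g(x,\theta)=\beta\left(1+x\,1\{\alpha^2<x\leq\alpha\}\right).\label{triple}
\end{equation}
The values $\beta_0=\beta_j=1$, $x_j=\alpha_j=8^{-2^j}$ and $\alpha_0<x_N$ give an
$N$-star, so $\omega$ is finite. We show that it grows exponentially.

Consider an $N$-star with $N>30$, rescaled so that $\beta_0=1$. Put
$I_j=(\alpha_j^2,\alpha_j]$ and $d_j=\beta_j-1$. Then
\[
f_j(x)=d_jh(x,\alpha_j)+x\left(1_{I_j}(x)-1_{I_0}(x)\right),\qquad1\leq h\leq2.
\]
Say that $j$ \emph{marks} $x$ if the second term is nonzero. Keep at least half
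of the points, so that $1_{I_0}$ is constant on them. Let $\delta=|d_{j_0}|$ be the
largest $|d_j|$ among these, and drop $j_0$. Call $i$ \emph{exceptional} if
$\delta/2\leq x_i\leq3\delta$.

There are at most four exceptional indices. Indeed, for exceptional $i\neq j$ we
have $a_i\leq5\delta$, and so $|f_j(x_i)|\leq5\delta/N$. If $j$ fails to mark one
such $x_i$, then $|d_j|\leq5\delta/N$, and it can mark none. So $1_{I_j}$ is
constant on the exceptional points other than $x_j$. If $x_j$ is not an extreme
one, it is constant on all of them, because $I_j$ is an interval whose endpoints
have ratio above $6$. Then $f_j$ is affine on the exceptional points, and by the
rank argument above this happens for at most two $j$.

For the other indices $|f_{j_0}(x_i)|\geq\delta/2$. Hence $a_i\geq N\delta/2$, and
$|d_jh|\leq4a_i/N$ for all retained $j$. Thus $x_i$ is marked by $i$ and by no
other retained index, and $a_i/2\leq x_i\leq2a_i$. There are at least $N/2-5$ such
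points. They lie outside $I_0$, since an interval cannot omit only an inner one.
So each $I_i$ contains $x_i$ and no other of them. Listing them in decreasing
order, $x_{i+1}\leq\alpha_i^2<x_{i-1}^2$. Therefore the width is at least
$c2^{N/4}$, and (\ref{triple}) belongs to the second row. $\blacksquare$

\medskip
\textbf{Remark:} In Theorem \ref{main}, subanalytic cannot be weakened to tame.
Replace $\alpha^2$ by $e^{-1/\alpha}$ in (\ref{triple}). Stars of all sizes still
exist, and the same argument gives $x_{i+1}<\exp(-1/x_{i-1})$. By Theorem
\ref{general} the risk then tends to infinity more slowly than every iterated
logarithm.

For $q>1$, Theorem \ref{general} excludes the orders between $\log\log n$ and
$\log n$. For semialgebraic models with rational coefficients, those between $1$
and $\log\log\log n$ are excluded too. Indeed, with the $a_i$ and $1/a_i$ as
additional variables, the $N$-stars form a semialgebraic set in $O(N)$ variables,
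defined by $O(N^2)$ polynomials of bounded degree with integer coefficients of
size $O(N)$. If nonempty, such a set has a point of norm at most $\exp(K^N)$
(Basu and Roy, 2010, Theorem 4), so Lemma \ref{key}(a) remains true. We do not
know whether an order strictly between $\log\log\log n$ and $\log\log n$ can occur
in such models when $q>1$.

\medskip
\textbf{References}

Alessandrini, D., 2013. Logarithmic limit sets of real semi-algebraic sets. Adv.
Geom., 13, 155-190.

Basu, S., 2010. Combinatorial complexity in o-minimal geometry. Proc. London
Math. Soc., 100, 405-428.

Basu, S., Roy, M.-F., 2010. Bounding the radii of balls meeting every connected
component of semi-algebraic sets. J. Symbolic Comput., 45, 1270-1279.

Bateman, M., 2009. Kakeya sets and directional maximal operators in the plane.
Duke Math. J., 147, 55-77.

Bukh, B., Matou\v{s}ek, J., 2014. Erd\H{o}s-Szekeres-type statements: Ramsey
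function and decidability in dimension 1. Duke Math. J., 163, 2243-2270.

Fasano, M.V., Maronna, R., 2012. Consistency of M estimates for separable
nonlinear regression models. arXiv:1207.0473.

Fukumizu, K., 2003. Likelihood ratio of unidentifiable models and multilayer
neural networks. Ann. Statist., 31, 833-851.

Gao, C., Han, F., Zhang, C.-H., 2020. On estimation of isotonic piecewise
constant signals. Ann. Statist., 48, 629-654.

Gin\'e, E., Koltchinskii, V., 2006. Concentration inequalities and asymptotic
results for ratio type empirical processes. Ann. Probab., 34, 1143-1216.

Hanneke, S., Yang, L., 2015. Minimax analysis of active learning. J. Mach. Learn.
Res., 16, 3487-3602.

Hartigan, J.A., 1985. A failure of likelihood asymptotics for normal mixtures, in
Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer,
Vol. II, 807-810.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities.
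J. Res. Nat. Bur. Standards, 49, 263-265.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares
estimators. Ann. Math. Statist., 40, 633-643.

Laskowski, M.C., 1992. Vapnik-Chervonenkis classes of definable sets. J. London
Math. Soc., 45, 377-384.

Lion, J.-M., Rolin, J.-P., 1997. Th\'eor\`eme de pr\'eparation pour les fonctions
logarithmico-exponentielles. Ann. Inst. Fourier, 47, 859-884.

Richardson, G.D., Bhattacharyya, B.B., 1986. Consistent estimators in nonlinear
regression for a noncompact parameter space. Ann. Statist., 14, 1591-1596.

Shen, Y., Han, Q., Han, F., 2022. On a phase transition in general order spline
regression. IEEE Trans. Inform. Theory, 68, 4043-4069.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University
Press.

van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal
structures. Duke Math. J., 84, 497-540.

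van den Dries, L., Speissegger, P., 2002. O-minimal preparation theorems, in Model
Theory and Applications, Quaderni di Matematica 11, 87-116.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical
Processes. Springer, New York.

Wu, C.-F., 1981. Asymptotic theory of nonlinear least squares estimation. Ann.
Statist., 9, 501-513.

\end{document}
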